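# Two Rounds of Channel Memory Destabilize Self-Compensated Gossip: The Critical Learning Rate for LEO Satellite Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** DFedSat trains a model over a Low Earth Orbit (LEO) constellation by averaging within each orbital plane and gossiping between planes. A satellite replaces every lost packet with its own parameters. We ask whether this rule remains stable when the same packets are lost in consecutive rounds. For $L$-smooth strongly convex objectives, every learning rate below $2/L$ is stable if losses are redrawn in each round, or if they erase whole models. We prove that partial losses lasting only two rounds destroy this property. Fix the number of planes and the delivery probability. With $K$ satellites per plane, $I$ local steps, coherence time at most $\tau\ge2$, and condition number $\kappa\gtrsim K^2$, the critical learning rate is
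$$\Theta\Big(\frac{K}{\tau IL\sqrt\kappa}\Big).$$
Below this scale, training converges linearly to a neighborhood of the optimum. Above it, training can diverge exponentially with probability one, even on quadratics with a common minimizer and statistically identical links. A random cyclic shift of the packet order restores the threshold $2/L$ without additional communication.

## I. Introduction

Decentralized federated learning lets satellites train a model over inter-satellite links (ISLs) without waiting for a ground station. Links within an orbital plane are reliable, whereas links between planes suffer from Doppler shifts and pointing errors. DFedSat, proposed by Yang, Zhang, and Liu [1], therefore combines an exact intra-plane average, called *orbit reduce*, with inter-plane gossip. Missing packets are filled in from the receiver's own model, a rule called *self-compensation*.

Decentralized SGD is well understood for doubly stochastic mixing [2], [3]. Self-compensation gives only row-stochastic mixing, with a different matrix for each packet. Fagnani and Zampieri [4] study such compensation for scalar consensus. Ye, Liang, and Li [5] introduce it for partially received models and prove convergence under independent losses. Recent work considers reweighting of lossy links [6], separate mixing matrices for model fragments [7], and contraction arguments for random topologies [8].

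Less is known when the channel has memory. The Markovian analysis in [9] requires doubly stochastic matrices. Aghajan and Touri [10] allow dependent row-stochastic matrices, but require bounded subgradients and column stochasticity in expectation *given the past*. The latter fails when a one-way loss persists. A recent survey [11] lists correlated fading and bursty losses among the open directions. Adversarial coordinate-wise delays have long been known to break convergent iterations [12]. We know of no result locating the stability threshold of self-compensation under random correlated losses.

Two features of DFedSat make this question natural:

- **Partial reception.** A compensated model is a splice of two models. It can be farther from the optimum than either of them.
- **Persistence.** A slowly varying impairment, such as a late link acquisition or a degraded subchannel, can affect the same packets in several rounds.

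We show that neither feature affects stability on its own, but together they do. Our contributions are as follows.

- We prove linear convergence for $\eta\lesssim\min\{1,K/\sqrt\kappa\}/(\tau IL)$, without bounded gradients or uniformly bounded heterogeneity.
- We prove a matching almost-sure divergence result. It determines the dependence of the critical learning rate on $\kappa,\tau,I$, and $K$. In particular, orbit reduce improves the threshold by a factor of exactly order $K$.
- We show that randomly shifting the packet order makes every $\eta<2/L$ stable on every channel that is independent of the shifts and the samples.

Section II gives the system model. Section III describes the instability and the remedy. Section IV states the results, and Section V concludes. The appendices contain the proofs.

*Notations:* For an array of vectors indexed by planes or satellites, $|\cdot|^2$ is the average of the squared Euclidean norms, and $\langle\cdot,\cdot\rangle$ is the associated inner product. A single vector is identified with the constant array. The operator $J$ averages over planes, $\mathrm{Id}$ is the identity, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the number of planes $M$ and the delivery probability $p$.

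## II. System Model

### A. LEO Satellite Constellations

There are $M\ge3$ planes, indexed by $m\in\mathbb Z_M$, with $K\ge1$ satellites each. Satellite $(m,k)$ has inter-plane ISLs to $(m\pm1,k)$ and holds a loss $f_{mk}$. Datasets have equal sizes, so the objective is $F=\frac1{MK}\sum_{m,k}f_{mk}$. Its minimizer is $w^*$.

### B. Satellite Computing Model

We use one gossip step per round, as in the main comparisons of [1]. Let $z_m^t$ be the model of plane $m$ after orbit reduce, with $z_m^0=w^0$. One round consists of
$$w_{mk}^{t,0}=z_m^t+\frac13\sum_{m'=m\pm1}\mathbf m^t_{m'k\to mk}\odot(z_{m'}^t-z_m^t),\tag{1}$$
$$w_{mk}^{t,i+1}=w_{mk}^{t,i}-\eta\nabla f_{mk}(w_{mk}^{t,i},\xi_{mk}^{t,i}),\qquad 0\le i<I,\tag{2}$$
$$z_m^{t+1}=\frac1K\sum_kw_{mk}^{t,I}.\tag{3}$$
The coordinates are divided into $d\ge2$ packets, and the mask $\mathbf m\in\{0,1\}^d$ acts packet by packet. The first gossip step changes nothing, so (1)–(3) is DFedSat with the round boundary placed after orbit reduce.

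### C. ISL Packet Failure Model

**Definition 1.** *(Coherence time).* The channel has coherence time $\tau$ if all masks are drawn at rounds $0,\tau,2\tau,\dots$ and held in between. At each draw, their entries are fresh independent Bernoulli$(p)$ variables, where $0<p<1$.

The memoryless model is $\tau=1$. The distribution in any single round is the same for all $\tau$.

Write (1) as $w_{\cdot k}^{t,0}=W_kz^t$, and put $Q=\frac1K\sum_kW_k$. On packet $j$, the operator $Q$ acts by a row-stochastic $M\times M$ matrix $Q_j$. Its entries $(m,m\pm1)$ are independent copies of $\mathrm{Bin}(K,p)/(3K)$. The mean $P=\mathbb EQ_j$ is symmetric. We also write $P$ for $\mathbb EQ$, and set $\Delta=Q-P$ and $\Delta_j=Q_j-P$.

## III. Self-Compensation with Channel Memory

### A. The source of instability

This subsection is motivation and is not used in the proofs. For losses $\frac12w^\top A_mw$ and exact gradients, a round is $z\mapsto TQz$, where $T$ has diagonal blocks $(\mathrm{Id}-\eta A_m)^I$. With fresh masks, two rounds have mean $(TP)^2$. With held masks,
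$$\mathbb E(TQ)^2=(TP)^2+\frac{p(1-p)}{9K}\,T\,T^\circ\mathcal L .$$
Here $\mathcal L$ is the ring Laplacian, and $T^\circ$ is $T$ with all entries between different packets deleted.

Deleting these entries couples steep and flat directions of the loss. Put
$$H=\eta I\tau L .$$
Suppose that the flat directions of the planes differ by angles of order $\varepsilon$. In our construction, the coupling produces growth of order $H^2\varepsilon/K$ per $\tau$ rounds, while convexity forces a decay of only order $H\varepsilon^2$. With $\varepsilon\asymp\kappa^{-1/2}$, growth dominates when $H\gtrsim K/\sqrt\kappa$.

### B. Packet shifting for unreliable ISLs

> **Algorithm 1: DFedSat with packet shifting (one round)**
> 1. Each satellite draws a fresh uniform offset $o\in\mathbb Z_d$.
> 2. It sends packet $j$ in slot $j+o$. The channel mask acts on slots.
> 3. Receivers sort the packets by index and apply (1).
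> 4. Satellites perform (2) and (3).

**Remark 1.** Receivers in DFedSat already sort packets, so no extra message is needed. Randomized packetization is a known idea. It motivates the independent masks simulated in [5], and EDEN [13] uses random rotations against packet loss in mean estimation. We show that one cyclic offset suffices for stability, although the resulting masks need not be independent.

## IV. Convergence Analysis

**Assumption 1.** *(Smoothness and strong convexity).* Each $f_{mk}$ is $\mu$-strongly convex, and each sample gradient $\nabla f_{mk}(\cdot,\xi)$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

**Assumption 2.** *(Local noise).* Samples are independent of one another and of the masks. Sample gradients are unbiased and have variance at most $\sigma^2$.

We measure heterogeneity only at the optimum, by $\zeta=\max_{m,k}\|\nabla f_{mk}(w^*)\|$.

**Theorem 1.** *(Convergence).* There is $c_0>0$ such that, under Assumptions 1 and 2, if the coherence time is $\tau\ge1$ and $H\le c_0\min\{1,K/\sqrt\kappa\}$, then
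$$\mathbb E|z^{n\tau}-w^*|^2\le\Big(1-\frac{\eta I\tau\mu}4\Big)^n\|w^0-w^*\|^2+C\Big(1+\frac{H\kappa}{K^2}\Big)\frac{\eta I\tau(\sigma^2+\zeta^2)}{\mu}.$$

*Proof.* See Appendix F. $\square$

**Theorem 2.** *(Divergence).* There are constants $c_1,C_1$ and a finite set $\mathcal X$ of pairs $(K,\tau)$ with the following property. The set depends only on $M,p$ and contains no pair with $\tau=2$. Let the coherence time be $\tau\ge2$, with $(K,\tau)\notin\mathcal X$, and suppose
$$C_1K/\sqrt\kappa\ \le\ H\ \le\ c_1\kappa/K^2.\tag{4}$$
Then there are losses $f_{mk}(w)=\frac12w^\top A_mw$, with $\mu\,\mathrm{Id}\preceq A_m\preceq L\,\mathrm{Id}$, for which
$$\liminf_{n\to\infty}\frac1{n\tau}\log|z^{n\tau}|\ge2\eta I\mu\qquad\text{almost surely.}$$
This holds from every initialization if the gradients carry independent isotropic Gaussian noise of any positive variance. With exact gradients, it holds for Lebesgue-almost every initial array $z^0$.

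*Proof.* See Appendix G. $\square$

**Theorem 3.** *(Full stability).* Let Assumptions 1 and 2 hold, let $0<\eta<2/L$, and put $\varrho=\max\{|1-\eta\mu|,|1-\eta L|\}<1$. Suppose one of the following holds.

(a) The coherence time is 1.

(b) The mask process is arbitrary, but each mask is all zeros or all ones.

(c) Algorithm 1 is used, and the mask process is arbitrary but independent of the offsets and samples.

Then, for every $m$ and $t$,
$$\mathbb E\|z_m^t-w^*\|^2\le\varrho^{It}\|w^0-w^*\|^2+\frac{\eta^2\zeta^2}{(1-\varrho)^2}+\frac{\eta^2\sigma^2}{1-\varrho}.$$

*Proof.* See Appendix H. $\square$

Call $\eta$ *safe* if $\sup_n\mathbb E|z^{n\tau'}|^2<\infty$ for every coherence time $\tau'\le\tau$, every $w^0$, and every problem satisfying Assumptions 1 and 2 with the given $\mu,L$. The *critical learning rate* $\eta^*$ is the supremum of those $\eta_0$ for which all $\eta\le\eta_0$ are safe.

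**Corollary 1.** For all $K,I\ge1$, $\tau\ge2$, and $\kappa\ge CK^2$, DFedSat has
$$\eta^*=\Theta\Big(\frac K{\tau IL\sqrt\kappa}\Big).$$
If $\tau=1$, or if Algorithm 1 is used, then $\eta^*=2/L$.

*Proof.* Theorem 1 gives the lower bound. For $\kappa\ge CK^2$, the interval (4) is nonempty, so Theorem 2 gives the upper bound when $(K,\tau)\notin\mathcal X$. Otherwise $\tau$ is bounded by a constant, and we apply Theorem 2 with $\tau'=2$. The last statement follows from Theorem 3 and the example $f_{mk}=\frac L2\|w\|^2$. $\square$

**Remark 2.** For any fixed $\eta$, condition (4) holds once $\mu$ is small enough. Thus no learning rate chosen from $L,I,K,M,p,\tau$ alone is safe for all strongly convex problems. This includes the rule $\eta<1/(4LI)$ of [1]. That analysis uses the mean mixing matrix and a uniform heterogeneity bound, which quadratics with different Hessians do not satisfy. By Theorem 3(a), however, our quadratics are stable for all $\eta<2/L$ when $\tau=1$, so the divergence is due to memory.

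**Remark 3.** Let $\sigma=\zeta=0$ in the regime of Corollary 1. With the best learning rate below $\eta^*$, the worst-case number of rounds to reach relative error $\epsilon$ is $\Theta(\tau\kappa^{3/2}K^{-1}\log(1/\epsilon))$, regardless of $I$. Theorem 1 gives the upper bound, and $f_{mk}=\frac\mu2\|w\|^2$ gives the lower bound. Algorithm 1 with $\eta=1/L$ needs only $O(1+\kappa I^{-1}\log(1/\epsilon))$ rounds.

**Remark 4.** Independence between packets is needed only in Step 3 of Appendix D. Let the links have i.i.d. masks with any joint law whose marginals equal $p$. Any two packets are then exchangeable. If $\nu=\mathbb P(\mathbf m[1]=1,\mathbf m[2]=0)>0$, the proofs for $\tau=2$ apply unchanged, with constants depending also on $\nu$. Hence for $\tau=2$ there is a dichotomy. Either masks are all-or-nothing and $\eta^*=2/L$, or $\eta^*\asymp K/(IL\sqrt\kappa)$ for large $\kappa$.

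## V. Conclusion

This paper has determined the critical learning rate of self-compensated gossip with orbit reduce under block-correlated losses. Two rounds of memory introduce a factor $\sqrt\kappa$ that the mean mixing matrix does not reveal, and a random shift of the packet order removes it. The results are worst-case. Their dependence on $M$ and $p$ is not optimized, so they do not predict divergence in a particular experiment. Sharp dependence on these two parameters, and the extension to Markov channels, remain open.

## Appendix A: Technical Preliminaries

We use two published results.

**Furstenberg–Kesten theorem** [14]. For bounded i.i.d. matrices $G_1,G_2,\dots$, the quantity $\frac1n\log\|G_n\cdots G_1\|$ converges almost surely to the Lyapunov exponent $\lambda=\lim_n\frac1n\mathbb E\log\|G_n\cdots G_1\|\in[-\infty,\infty)$.

**Two-constant theorem** ([15, Sec. 4.3], applied to a slit disc). There is an absolute constant $\varpi>0$ such that, if $\Phi$ is subharmonic on $\mathbb C$ and $\Phi\le0$ on $\{|\varepsilon|\le r\}$, then $\Phi(0)\le\varpi\max_{[r/2,r]}\Phi$. Here $\varpi$ is the harmonic measure of the slit, seen from 0.

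Every product of the operators $W_k,Q,P$ is row-stochastic on each packet, so it has norm at most $\sqrt M$. The law of the masks is invariant under rotations and reflections of $\mathbb Z_M$. Hence $\mathbb EQ_j^n$ is symmetric, circulant, and doubly stochastic.

**Lemma 1.** There is $\gamma=\gamma(M,p)\in(0,1)$ such that $\mathbb E|Q^ny|^2\le(1-\gamma)|y|^2$ whenever $n\ge1$ and $Jy=0$. Moreover, $\sum_{l\ge0}\|P^l-J\|\le C$, and for all $n$,
$$\|Q_j^n-P^n\|\le C\|\Delta_j\|,\qquad\Big\|Q_j^n-P^n-\sum_{l<n}P^{n-1-l}\Delta_jP^l\Big\|\le C\|\Delta_j\|^2.\tag{5}$$
Finally, $\mathbb E\|\Delta_j\|^l\le CK^{-l/2}$ for $l\le4$.

Summing over packets gives, for deterministic arrays $x$,
$$\mathbb E|\Delta x|^2+\mathbb E|(Q^n-P^n)^\top x|^2\le C|x|^2/K.\tag{6}$$

**Lemma 2.** Let Assumptions 1 and 2 hold, with $H\le c$. Start a block of $\tau$ rounds at a deterministic array $z^0=x+y$, where $x=Jz^0$. Define
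$$N^2=\frac{H^2}{L^2}\Big(\sigma^2+\frac1{MK}\sum_{m,k}\|\nabla f_{mk}(x)\|^2\Big),\qquad R^2=|y|^2+N^2,$$
and $\bar g_m^{t,i}=\frac1K\sum_k\nabla f_{mk}(w_{mk}^{t,i})$. For $t<\tau$ and $i<I$,
$$\mathbb E|w^{t,i}-x|^2\le CR^2,\qquad\mathbb E|\bar g^{t,i}-\mathbb E\bar g^{t,i}|^2\le CL^2R^2/K.$$

We next define the coefficient responsible for divergence. Take $\omega\in\frac{2\pi}M\{1,\dots,M-1\}$ and $s_m=\cos\omega m$, so that $|s|^2\ge\frac12$. The matrix
$$\Gamma_{a,b}=\mathbb E\big[\operatorname{diag}(\mathbf 1^\top Q_1^a-\mathbf 1^\top Q_2^a)\,Q_1^b\big]$$
is symmetric and circulant, and $\Gamma_{a,b}\mathbf 1=0$. Define $q_n$ and $\psi_{a,b}$ by $\mathbb EQ_1^ns=q_ns$ and $\Gamma_{a,b}s=\psi_{a,b}s$. Then $\psi_{0,b}=0$, and $|q_n|\le\sqrt{1-\gamma}$ for $n\ge1$. Put
$$\Psi_n=\sum_{a=0}^{n-1}\psi_{a,n-a},\qquad\chi=\frac1{\tau^2}\sum_{n=0}^{\tau-1}\Big(\Psi_n+\frac{q_n\Psi_\tau}{1-q_\tau}\Big).$$

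**Lemma 3.** There is a finite set $\mathcal X$, containing no pair with $\tau=2$, such that for $\tau\ge2$ and $(K,\tau)\notin\mathcal X$, some $\omega$ gives $\chi\ge c/K$.

Fix this $\omega$. Select one coordinate from packet 1 and one from packet 2, and restrict $Q$ to these coordinates. Let
$$v=(\sin\tfrac\pi8,\cos\tfrac\pi8)^\top,\qquad u=(\cos\tfrac\pi8,-\sin\tfrac\pi8)^\top,$$
$$B_m(\varepsilon)=(2+s_m)uu^\top+\varepsilon s_m(uv^\top+vu^\top).$$
Let $B(\varepsilon)$ be the block-diagonal operator with these blocks. For $h>0$, put $\beta=h/\tau$ and
$$G(\varepsilon)=\big((\mathrm{Id}-\beta B(\varepsilon))Q\big)^\tau .$$
Let $\lambda(\varepsilon)$ be the Lyapunov exponent of i.i.d. copies of $G(\varepsilon)$.

**Lemma 4.** There are constants $h_0\le\frac1{20}$ and $c_2\le1$ such that, in the setting of Lemma 3, for $0<h\le h_0$ and $r=c_2h/K$, some $\varepsilon\in[r/2,r]$ satisfies $\lambda(\varepsilon)\ge3hr^2$.

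## Appendix B: Proof of Lemma 1

It suffices to treat one coordinate. For $X=Q_j^n$,
$$\|Xy\|^2=\sum_{m,l}X_{ml}y_l^2-\frac12\sum_{m,l,l'}X_{ml}X_{ml'}(y_l-y_{l'})^2.$$
The first sum has mean $\|y\|^2$.

A $[0,1]$-valued variable with mean $p$ is at least $p/2$ with probability at least $p/2$. So, with probability at least $(p/2)^{2M}$, all entries $(m,m\pm1)$ of $Q_j$ are at least $p/6$. The diagonal is always at least $1/3$.

On this event, $X_{mm}$ and $X_{m,m+1}$ are at least $(p/6)^M$. For $n\le M$, this follows by considering one path. For $n>M$, the rows of $X$ are convex combinations of the rows of $Q_j^M$, all of whose entries satisfy the bound. The subtracted term is then at least $c\sum_m(y_m-y_{m+1})^2\ge c'\|y\|^2$. This proves the first claim.

The nontrivial eigenvalues of $P$ are $1-\frac{2p}3(1-\cos\omega)\in(-\frac13,1)$, so $\sum_l\|P^l-J\|\le C$. Since $\Delta_jJ=0$,
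$$Q_j^n-P^n=\sum_{l<n}Q_j^{n-1-l}\Delta_j(P^l-J).$$
This gives the first bound in (5). Applying that bound to $Q_j^{n-1-l}$ gives the second. The moment bounds follow from the fourth central moment of the binomial distribution. $\square$

## Appendix C: Proof of Lemma 2

Write $|X|_2=(\mathbb E|X|^2)^{1/2}$. Let $g^{t,i}$ be the array of stochastic gradients and $\hat g^{t,i}$ its average over $k$. Put $D=\max_{t,i}|w^{t,i}-x|_2$, which is finite. The assumptions give
$$|g^{t,i}|_2\le LD+2LN/H.\tag{7}$$
Unrolling (1)–(3),
$$w_{\cdot k}^{t,i}-x=W_kQ^ty-\eta\sum_{t'<t,\ i'<I}W_kQ^{t-1-t'}\hat g^{t',i'}-\eta\sum_{i'<i}g_{\cdot k}^{t,i'}.$$
There are at most $\tau I$ gradient terms, so $D\le\sqrt M(|y|+HD+2N)$. For small $H$, this gives $D\le CR$.

For the variance, we use a mean-field coupling as in [16]. Define a deterministic sequence $\tilde z^t$ with $\tilde z^0=z^0$ as follows. In round $t$, start from $\tilde w_{\cdot k}^{t,0}=W_k\tilde z^t$ and run (2) with the actual samples. Let $\tilde g^{t,i}$ be the average over $k$ of the resulting stochastic gradients, and set
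$$\tilde z^{t+1}=P\tilde z^t-\eta\sum_i\mathbb E\tilde g^{t,i}.$$
The same unrolling, with $P$ in place of $Q$, gives $|\tilde w^{t,i}-x|_2\le CR$. By the analogue of (7), the gradient arrays of this system have norm at most $CLR/H$.

The trajectories $\tilde w_{\cdot k}$ are independent across $k$. Together with $\sum_l\|P^l-J\|\le C$, this yields
$$|\tilde g^{t,i}-\mathbb E\tilde g^{t,i}|_2\le\frac{CLR}{H\sqrt K},\qquad\sum_{t<\tau}|\tilde z^t-J\tilde z^t|\le CR.\tag{8}$$
The difference $\delta^t=z^t-\tilde z^t$ satisfies
$$\delta^{t+1}=Q\delta^t+\Delta(\tilde z^t-J\tilde z^t)-\eta\sum_i(\tilde g^{t,i}-\mathbb E\tilde g^{t,i})-\eta\sum_i(\hat g^{t,i}-\tilde g^{t,i}).$$
Also, $|w^{t,i}-\tilde w^{t,i}|\le(1+\eta L)^I\sqrt M|\delta^t|\le C|\delta^t|$. Unrolling and using (6) and (8),
$$\max_t|\delta^t|_2\le CR/\sqrt K+CH\max_t|\delta^t|_2.$$
Thus $\max_t|\delta^t|_2\le CR/\sqrt K$.

It follows that $\bar g^{t,i}$ is within $CLR/\sqrt K$, in $|\cdot|_2$, of $\frac1K\sum_k\nabla f_{\cdot k}(\tilde w_{\cdot k}^{t,i})$. This is an average of independent terms, with variance at most $L^2|\tilde w^{t,i}-x|_2^2/K$. The claim follows. $\square$

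## Appendix D: Proof of Lemma 3

Let $\nu=p(1-p)$. For neighbors $m,m'$,
$$\mathbb E[(\Delta_1-\Delta_2)_{mm'}(\Delta_1)_{mm'}]=\nu/(9K),$$
and entries belonging to different directed links are independent. Since $s_0=1$,
$$\psi_{a,b}=\mathbb E\big[(\mathbf 1^\top Q_1^a-\mathbf 1^\top Q_2^a)_0\,((Q_1^b-P^b)s)_0\big].$$
Subtracting $P^b$ is allowed because the first factor has mean zero. Put $S_a(m)=\sum_{l<a}(P^l)_{m0}$. Linearizing both factors by (5), uniformly in $a,b$,
$$\psi_{a,b}=\frac\nu{9K}\sum_{l<b}q_1^{b-1-l}\sum_{m}\sum_{m'=m\pm1}(P^l)_{0m}\big(S_a(m')-S_a(m)\big)(s_{m'}-s_m)+O(K^{-3/2}).\tag{9}$$
For $a=b=1$, there is no error term.

In Steps 1 and 2, take $\omega=2\pi/M$. Then $q_1\ge1-p>0$.

*Step 1: $\tau=2$.* By (9), $\psi_{1,1}=2\nu(1-\cos\omega)/(9K)$. Hence
$$\chi=\frac{(1+q_1)\psi_{1,1}}{4(1-q_2)}\ge\frac cK.$$

*Step 2: large $K$.* The matrix $P$ preserves the set of even vectors that are nonincreasing in the distance from 0. To check this, let $D_m=x_m-x_{m+1}\ge0$ for $0\le m<\lfloor M/2\rfloor$. Applying $P$ replaces $D_m$ by $(1-\frac{2p}3)D_m+\frac p3(D_{m-1}+D_{m+1})$. A neighboring difference outside this range equals $0$ or $-D_m$, and at most one is negative. So the new difference is nonnegative.

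Thus $S_a$ and $s$ both belong to this set, and $(P^l)_{00}\ge1/M$. Every summand in (9) is nonnegative. Keep only $l=b-1$, $m=0$, $m'=1$, and use $S_a(0)-S_a(1)\ge1$. For $K$ larger than a constant, we obtain
$$c/K\le\psi_{a,b}\le C/K\qquad(a,b\ge1),$$
where the upper bound follows from (5). Also $q_0=1$, and (5) gives $q_n=q_1^n+O(1/K)\ge-C/K$. Therefore
$$\tau^2\chi\ge\frac12\sum_{n\le\tau}\Psi_n-\frac{C\tau^2}{K^2}\ge\frac{c\tau(\tau-1)}K-\frac{C\tau^2}{K^2}.$$
This proves the claim for all $\tau\ge2$ and $K\ge K_0(M,p)$.

*Step 3: fixed $K<K_0$ and large $\tau$.* Since $Q_1$ has positive diagonal, its powers converge to a matrix $\Pi$. By independence of $Q_1$ and $Q_2$, as $a,b\to\infty$,
$$\Gamma_{a,b}\to\Gamma_\infty=\mathbb E[\operatorname{diag}(\mathbf 1^\top\Pi-\mathbf 1^\top)\Pi].$$
For a closed communicating class $\mathcal C$ of $Q_1$, let $\pi$ be its stationary law. Let $n_{\mathcal C}\ge\#\mathcal C$ be the sum, over all starting states, of the probability of absorption in $\mathcal C$. Then
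$$\operatorname{tr}\Gamma_\infty=\mathbb E\sum_{\mathcal C}\Big(n_{\mathcal C}\sum_{m\in\mathcal C}\pi_m^2-1\Big).$$
Each term is nonnegative by Cauchy–Schwarz. With positive probability, $Q_1$ has exactly one nonzero off-diagonal entry, and then one singleton class has $n_{\mathcal C}=2$. So the trace is positive.

Since $\Gamma_\infty\mathbf 1=0$, some nonzero frequency $\omega$ has eigenvalue $\psi_\infty>0$. At this frequency, $\Psi_n/n\to\psi_\infty$ and $q_n\to q_\infty\in(-1,1)$. Consequently
$$\lim_{\tau\to\infty}\chi=\psi_\infty\frac{1+q_\infty}{2(1-q_\infty)}>0.$$
The three steps cover all but finitely many pairs $(K,\tau)$. $\square$

## Appendix E: Proof of Lemma 4

We first bound $\lambda$ from above for complex $\varepsilon$. Subharmonicity then gives a lower bound at a real point. This use of subharmonicity goes back to Herman [17]. See [18], [19] for transfers from complex to real parameters.

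Let $\mathbf v=\mathbf 1\otimes v$, $\mathbf u=\mathbf 1\otimes u$, and $\phi=s\otimes u$. The state space is the orthogonal sum of the lines through the unit vectors $\mathbf v,\mathbf u$ and the space $Y=\ker J$, which contains $\phi$. Put
$$B=B(0),\qquad U=(\mathrm{Id}-\beta B)Q,\qquad G_0=U^\tau,\qquad\bar G=\mathbb EG_0.$$
We have $B\mathbf v=0$, $U\mathbf v=\mathbf v$, and $B\mathbf u=2\mathbf u+\phi$. Expanding in $\beta$, for $n\le\tau$,
$$U^n=Q^n+O(h),\qquad\bar G\mathbf u=(1-2h)\mathbf u-\beta\sum_{a<\tau}q_a\phi+O(h^2).\tag{10}$$
Throughout, $h$ is smaller than a suitable constant.

*Step 1: feedback into $\mathbf v$.* Write $Z_b(Q)=QU^{b-1}$, regarded as a function of $Q$. Then
$$U^n=Q^n-\beta\sum_{a<n}Q^aBZ_{n-a}(Q).$$
The part of $Z_b$ of order $l$ in $\beta$ consists of $\binom{b-1}l$ products. Each contains $l+1$ powers of $Q$, separated by $B$. By (5), replacing $Q$ with $P$ changes such a product by at most $(l+1)C^{l+1}\|\Delta\|$. Since $\beta^l\binom{b-1}l\le h^l/l!$ for $b\le\tau$,
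$$Z_b(Q)-Z_b(P)=Q^b-P^b+O(h\|\Delta\|).$$

The functional $\langle\mathbf v,P^aB\,\cdot\rangle$ vanishes, and $\langle\mathbf v,Q^aB\,\cdot\rangle$ has mean zero. We may therefore subtract $P^a$ from $Q^a$, and $Z_b(P)$ from $Z_b(Q)$, inside the expectation. Only two packets are involved, so $\mathbb E\|\Delta\|^2\le C/K$. For $x\perp\mathbf v$ and $n\le\tau$, this gives
$$\langle\mathbf v,\mathbb EU^nx\rangle=-\beta\sum_{a<n}\mathbb E\langle\mathbf v,(Q^a-P^a)B(Q^{n-a}-P^{n-a})x\rangle+O(h^2/K)|x|.\tag{11}$$
In particular, the left side is $O(h/K)|x|$. For $x=\mathbf u$, it is $O(h^2/K)$.

For $x=\phi$, undo the subtractions in the main term and compute
$$\langle\mathbf v,Q^aBQ^b\phi\rangle=\frac{v_1v_2}M\,\mathbf 1^\top(Q_1^a-Q_2^a)\operatorname{diag}(2+s)\,(u_1^2Q_1^b+u_2^2Q_2^b)s.$$
The matrices $Q_1,Q_2$ are exchangeable, and $v_1v_2(u_1^2-u_2^2)=\frac14$. So the expectation is $\frac14|s|^2\psi_{a,b}$, and
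$$\langle\mathbf v,\mathbb EU^n\phi\rangle=-\tfrac14\beta|s|^2\Psi_n+O(h^2/K).\tag{12}$$

*Step 2: a functional conserved in the mean.* We seek $\ell=\langle\mathbf v+\delta,\cdot\rangle$ with $\ell\circ\bar G=\ell$, where $\delta=\delta_u\mathbf u+\delta_Y$ and $\delta_Y\in Y$. This is the square linear system
$$\langle\delta,(\mathrm{Id}-\bar G)x\rangle=\langle\mathbf v,\bar Gx\rangle\qquad(x\perp\mathbf v).\tag{13}$$
Take $x=\mathbf u$, and then $x=\delta_Y$. By (10), (11), and Lemma 1, every solution satisfies
$$|\delta_u|\le C|\delta_Y|+Ch/K,\qquad|\delta_Y|\le Ch|\delta|+Ch/K.$$
For the homogeneous system, the terms $Ch/K$ are absent, which forces $\delta=0$. Hence (13) has a unique solution, and $|\delta|\le Ch/K$.

Taking $x=\phi$ in (13) and using (12),
$$(1-q_\tau)\langle\delta,\phi\rangle=-\tfrac14\beta|s|^2\Psi_\tau+O(h^2/K).$$
Also $\langle\delta,\mathbb EU^n\phi\rangle=q_n\langle\delta,\phi\rangle+O(h^2/K)$.

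Let $G'$ be the derivative of $G(\varepsilon)$ at 0. Then $G'\mathbf v=-\beta\sum_{n<\tau}U^n\phi$. Combining these identities with Lemma 3,
$$\theta:=\ell(\mathbb EG'\mathbf v)=\tfrac14|s|^2h^2\chi+O(h^3/K)\ge c_3h^2/K.\tag{14}$$

*Step 3: a quadratic form.* Extend $\ell$ linearly to complex arrays. Let $x^\perp=\alpha\mathbf u+y$, with $Jy=0$, be the component of $x$ orthogonal to $\mathbf v$. Define
$$V(x)=|\ell(x)|^2+|x^\perp|^2,$$
which is comparable to $|x|^2$.

The increment $G_0x-x=G_0x^\perp-x^\perp$ has norm $O(|y|+h|\alpha|)$. Its image under $\ell$ has mean zero and equals $\langle\mathbf v,G_0x^\perp\rangle+O(h)(|y|+h|\alpha|)$. Therefore
$$\mathbb EV(G_0x)\le|\ell(x)|^2+\mathbb E|G_0x^\perp|^2+Ch(|y|^2+h^2|\alpha|^2).$$
By (10), Lemma 1, and $\mathbb E\langle\mathbf u,Q^\tau y\rangle=0$,
$$\mathbb E|G_0x^\perp|^2\le(1-4h+Ch^2)|\alpha|^2+Ch|\alpha||y|+(1-\gamma+Ch)|y|^2.$$
Young's inequality now gives
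$$\mathbb EV(G_0x)\le V(x)-h|x^\perp|^2.\tag{15}$$

For complex $|\varepsilon|\le1$, we have $G(\varepsilon)=G_0+\varepsilon G'+O(h^2|\varepsilon|^2)$ and $\|G'\|=O(h)$. Let $V(\cdot,\cdot)$ be the Hermitian form associated with $V$. Since $x=\ell(x)\mathbf v+O(|x^\perp|)$ and $V(\cdot,\mathbf v)=\ell$,
$$\mathbb EV(G'x,G_0x)=\theta V(x)+O(h|x^\perp||x|).$$
Together with (15), this yields
$$\begin{aligned}\mathbb EV(G(\varepsilon)x)&\le(1+2\theta\operatorname{Re}\varepsilon)V(x)-h|x^\perp|^2+Ch|\varepsilon||x^\perp||x|+Ch^2|\varepsilon|^2|x|^2\\&\le(1+2\theta\operatorname{Re}\varepsilon+2C_3h|\varepsilon|^2)V(x).\end{aligned}$$
Iterating over independent blocks and applying Jensen's inequality,
$$\lambda(\varepsilon)\le\theta\operatorname{Re}\varepsilon+C_3h|\varepsilon|^2.\tag{16}$$

*Step 4: the lower bound.* The expected logarithm of the norm of a product of $n$ copies of $G(\varepsilon)$ is subharmonic. Indeed, it is a finite average of log-norms of matrix polynomials. After division by $n$, these functions decrease along $n=2^l$ to $\lambda$. Moreover, $G_0\mathbf v=\mathbf v$ gives $\lambda(0)\ge0$. Hence $\lambda$ is subharmonic.

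Put $\Phi(\varepsilon)=\lambda(\varepsilon)-\theta\operatorname{Re}\varepsilon-C_3hr^2$. By (16), $\Phi\le0$ on $\{|\varepsilon|\le r\}$, while $\Phi(0)\ge-C_3hr^2$. The two-constant theorem and (14) give an $\varepsilon\in[r/2,r]$ with
$$\lambda(\varepsilon)\ge\frac{\theta r}2-\frac{C_3hr^2}\varpi\ge\Big(\frac{c_3}{2c_2}-\frac{C_3}\varpi\Big)hr^2.$$
Choose $c_2$ so that the coefficient is at least 3. $\square$

## Appendix F: Proof of Theorem 1

Normalize $w^*=0$ and $F(0)=0$. Condition on the start $x+y$ of a block, and use the notation of Lemma 2 and Appendix C. The block ends at
$$x'+y'=x+Q^\tau y-S,\qquad S=\eta\sum_{t,i}Q^{\tau-1-t}\hat g^{t,i},$$
where $x'$ is the new average. By (7), $|S|_2\le C(H|y|+N)$. Lemma 1 and $\mathbb EJQ^\tau y=0$ then give, for small $H$,
$$\mathbb E|y'|^2\le(1-\tfrac\gamma2)|y|^2+CN^2,\qquad\mathbb E\|x'\|^2\le\|x\|^2-2\mathbb E\langle x,S\rangle+CR^2.\tag{17}$$

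Sample gradients are unbiased given the masks and the earlier samples. Since $\mathbb EQ^a$ is doubly stochastic,
$$\mathbb E\langle x,Q^a\hat g^{t,i}\rangle=\langle x,\mathbb E\bar g^{t,i}\rangle+\mathbb E\langle(Q^a-P^a)^\top x,\ \bar g^{t,i}-\mathbb E\bar g^{t,i}\rangle.$$
By (6) and Lemma 2, the last term is at most $CLR\|x\|/K$ in absolute value. Each of its two factors contributes $K^{-1/2}$.

For the first term, convexity and smoothness give
$$\langle x,\nabla f_{mk}(w)\rangle\ge f_{mk}(x)-f_{mk}(0)-\tfrac L2\|w-x\|^2.$$
Summing and applying Lemma 2,
$$\mathbb E\|x'\|^2\le\|x\|^2-\frac{2H}LF(x)+CR^2+\frac{CH}KR\|x\|.$$
Put $\Lambda=1+H\kappa/K^2$. Using $F(x)\ge\frac\mu2\|x\|^2$ and Young's inequality, for some $C_2\ge1$,
$$\mathbb E\|x'\|^2\le\Big(1-\frac H{4\kappa}\Big)\|x\|^2-\frac HLF(x)+C_2\Lambda(|y|^2+N^2).\tag{18}$$

Let $\mathcal V=\|x\|^2+(4C_2\Lambda/\gamma)|y|^2$, and let $\mathcal V'$ be its value at the end of the block. For $H\le\gamma$, (17) and (18) imply
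$$\mathbb E\mathcal V'\le\Big(1-\frac H{4\kappa}\Big)\mathcal V-\frac HLF(x)+C\Lambda N^2.$$
Smoothness and convexity also give
$$\|\nabla f_{mk}(x)-\nabla f_{mk}(0)\|^2\le2L\big(f_{mk}(x)-f_{mk}(0)-\langle\nabla f_{mk}(0),x\rangle\big).$$
Hence $N^2\le(H/L)^2(\sigma^2+2\zeta^2+4LF(x))$.

The hypothesis gives $\Lambda H\le c_0+c_0^2$. For small $c_0$, the total coefficient of $F(x)$ is therefore nonpositive, and
$$\mathbb E\mathcal V'\le\Big(1-\frac H{4\kappa}\Big)\mathcal V+\frac{C\Lambda H^2(\sigma^2+\zeta^2)}{L^2}.$$
Initially $\mathcal V=\|w^0\|^2$, and always $\mathcal V\ge|z|^2$. Iterating proves the theorem. $\square$

## Appendix G: Proof of Theorem 2

Let $h=\min\{H/7,h_0\}$, and take $r,\varepsilon$ from Lemma 4. Set $C_1=27/c_2$ and $c_1=c_2^2h_0^3/2$. Then
$$hr^2=c_2^2h^3/K^2\ge2H/\kappa.\tag{19}$$
This follows from the left inequality in (4) if $h=H/7$, and from the right inequality if $h=h_0$.

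On the two selected coordinates, define
$$T_m=e^{-2\beta r^2}(\mathrm{Id}-\beta B_m(\varepsilon)),\qquad A_m=\frac{\mathrm{Id}-T_m^{1/I}}\eta.$$
On the other coordinates, let $A_m=\mu\,\mathrm{Id}$.

The larger eigenvalue of $B_m(\varepsilon)$ lies in $[1,4]$, and the determinant is $-\varepsilon^2s_m^2$. So the spectrum lies in $[-r^2,4]$. Since $\beta\le\frac1{20}$, the spectrum of $T_m$ lies in $[e^{-7\beta},e^{-\beta r^2}]$. Hence the spectrum of $A_m$ on the selected coordinates lies in
$$\Big[\frac{\beta r^2}{2\eta I},\frac{7\beta}{\eta I}\Big]=\Big[\frac{hr^2L}{2H},\frac{7hL}H\Big]\subseteq[\mu,L].$$

On these coordinates, the linear part of one block is $e^{-2hr^2}G(\varepsilon)$. By Lemma 4 and (19), its Lyapunov exponent is at least $hr^2\ge2\eta I\tau\mu$.

Suppose the gradients carry Gaussian noise. Let $\Xi$ be the contribution to $z^\tau$ of the noise in the last local step of the first block. It is a nondegenerate isotropic Gaussian vector. On the selected coordinates,
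$$z^{n\tau}=X_n\Xi+o_n,$$
where $X_n$ is the product of the linear parts of blocks $2,\dots,n$, and $(X_n,o_n)$ is independent of $\Xi$. Conditioning on this pair and projecting onto a top left singular vector of $X_n$,
$$\mathbb P\big(|z^{n\tau}|<n^{-2}\|X_n\|\big)\le C'n^{-2},$$
with $C'$ independent of $n$. The Borel–Cantelli lemma and the Furstenberg–Kesten theorem prove the claim.

For exact gradients, apply the same argument to a Gaussian initial array and use Fubini's theorem. $\square$

## Appendix H: Proof of Theorem 3

In cases (b) and (c), condition on the entire channel sequence. By (1), packet $j$ of $w_{mk}^{t,0}$ is a convex combination of the packets $z_{m'}^t[j]$, with weights $a_{jm'}$. Jensen's inequality gives
$$\|w_{mk}^{t,0}-w^*\|^2\le\sum_{j,m'}a_{jm'}\|z_{m'}^t[j]-w^*[j]\|^2.$$
In all three cases, the weights are independent of $z^t$, and their means do not depend on $j$. For a neighbor $m'$, the mean is $p/3$ in (a). In (b) and (c), it is one third of the fraction of delivered slots. Therefore
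$$\mathbb E\|w_{mk}^{t,0}-w^*\|^2\le\max_{m'}\mathbb E\|z_{m'}^t-w^*\|^2.$$

The map $w\mapsto w-\eta\nabla f_{mk}(w)$ is a $\varrho$-contraction and moves $w^*$ by at most $\eta\zeta$. A local step thus changes a mean squared error $E$ into at most
$$(\varrho\sqrt E+\eta\zeta)^2+\eta^2\sigma^2\le\varrho E+\frac{\eta^2\zeta^2}{1-\varrho}+\eta^2\sigma^2.$$
Orbit reduce does not increase the largest mean squared error. Iterating over the $It$ local steps completes the proof. $\square$
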